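# When Closure Models Reproduce the Long-term Statistics of Chaotic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Closure models trained by least squares all aim at one target, the conditional mean of the resolved tendency given the resolved state. This optimal closure formally preserves the filtered invariant measure, but that does not show that simulating it gives the right long-term statistics. We find the resolution from which it does. Let $n$ be the number of resolved variables and $d$ the dimension of the invariant measure. If $n>d+1$, then for almost every filter the optimal closure is well posed and reproduces all statistics. If $d<n<d+1$, its training loss is still zero, yet for every system there is a positive-measure set of polynomial filters for which it has stationary ensembles of spurious periodic orbits. The positive result extends to the two-dimensional Navier–Stokes equations at every Reynolds number, with $d$ the dimension of the attractor.

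Coarser grids are covered by two further results. For every filter, a canonical noise of arbitrarily small amplitude makes the optimal closure ergodic, with exactly the filtered invariant measure. When the correlation dimension $s$ exceeds $n$, a closure learned from $N$ short filtered runs has model error and statistical error of order $N^{-(s-n)/(2(s-1))}$. This approaches the Monte Carlo rate as the dimension grows. For integer $s$, no method has a better worst-case rate, even with fully-resolved data. None of the results assumes hyperbolicity or mixing.

## 1 Introduction

Coarse graining replaces an expensive chaotic system by a model for a few resolved variables. Individual trajectories are lost after a short time, so the model is judged by its long-term statistics. The most common model is a closure, a vector field on the resolved variables fitted to data from fully-resolved simulations.

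With unlimited data and capacity, least-squares fitting returns a conditional expectation. This is the ideal large-eddy simulation of Langford and Moser [2] and the first-order optimal prediction of Chorin, Hald and Kupferman [3]. Wang et al. [1] identified it as the implicit target of learning-based closures and checked that the filtered invariant measure solves its stationary Liouville equation. They also argued that stochastic closures cannot attain this measure, and that closures need more data than direct estimation of the statistics. They concluded that one should learn the solution operator instead.

The Liouville calculation leaves the main question open. A conditional expectation over a fractal attractor is only a measurable function. Its trajectories need not be unique, and its Liouville equation may have other stationary solutions. Existing rigorous treatments assume the missing regularity; for example, [4] takes the projected drift to be Lipschitz.

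The closest results come from embedding theory. A generic filter is injective on the attractor when $n$ exceeds twice its box dimension [5]. For the Navier–Stokes equations, such embeddings give a closed ODE with a Hölder vector field, for which the construction provides no uniqueness [6]. Schroer, Sauer, Ott and Yorke [7] conjectured that $n>d$ variables suffice for almost sure prediction, and Barański, Gutman and Śpiewak [8] proved it. Those theorems concern maps. A closure is a differential equation, and its solutions can pass through a null set of ambiguous states and leave on the wrong trajectory.

**Our Approach:** We study the optimal closure through the geometry of typical projections of the invariant measure. This gives three conclusions.

- The threshold for closures is $d+1$, exactly one more than the threshold for solution operators (Theorem 2.1).
- A stochastic closure with exact long-term statistics exists at every resolution (Theorem 2.5).
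- Below the dimension of the measure, additional unresolved dimensions make the closure easier to learn. Filtered data already achieve the minimax rate (Theorem 2.7).

## 2 Results

### 2.1 Background

The fully-resolved system is $\dot u=\mathcal Au$ on $\mathcal H=\mathbb R^D$, where $\mathcal A$ is a $C^1$ vector field and $D$ is arbitrary. We write $S_t$ for its flow. Theorem 2.2 treats a PDE directly.

**Invariant measure and dimension.** Let $\mu$ be an ergodic invariant probability measure with compact support $\Omega$. The quantity
$$\liminf_{r\to0}\frac{\log\mu(B(u,r))}{\log r}$$
is constant along orbits, so it equals a constant $d$ almost everywhere. This is the Hausdorff dimension of $\mu$.

**Filters.** A filter is a polynomial map $\mathcal F:\mathcal H\to\mathbb R^n$ of degree at most $k$. The usual linear filters have $k=1$, and larger $k$ allows coarse variables such as energies. "Almost every filter" refers to Lebesgue measure on the coefficients. The filtered invariant measure is $\rho=\mathcal F_\#\mu$, and the resolved tendency is $\dot{\mathcal F}u=D\mathcal F(u)\mathcal Au$.

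**The optimal closure.** The a priori loss $\int|c(\mathcal Fu)-\dot{\mathcal F}u|^2d\mu$ of a vector field $c$ is minimized by
$$b(v)=\mathbb E_{u\sim\mu}\big[\dot{\mathcal F}u\,\big|\,\mathcal Fu=v\big].\tag{1}$$
In the notation of [1], $b=\mathcal A+clos^*$. Invariance of $\mu$ gives the stationary Liouville equation
$$\nabla\cdot(b\rho)=0.\tag{2}$$

Since $b$ is defined only $\rho$-almost everywhere, we use the solution concept of DiPerna–Lions and Ambrosio [9, 10]. An *ensemble* is a random Lipschitz curve $\gamma:[0,\infty)\to\mathbb R^n$ such that, for some constant $C$,
$$\dot\gamma_t=b(\gamma_t)\ \text{ for a.e. }t,\qquad \mathrm{Law}(\gamma_t)\le C\rho\ \text{ for all }t .$$
The second condition makes the notion independent of the values of $b$ on null sets. By the superposition principle [10, Theorem 8.2.1], every weakly continuous probability solution $m_t\le C\rho$ of $\partial_tm+\nabla\cdot(bm)=0$ is the one-time law of an ensemble. The long-term statistics of a curve are given by the weak limit $\bar\gamma=\lim_{T\to\infty}\frac1T\int_0^T\delta_{\gamma_t}dt$.

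### 2.2 A Sharp Resolution Threshold for the Optimal Closure

**Theorem 2.1** (The threshold $d+1$).

(i) Let $n>d+1$ and $k\ge1$. For almost every filter, the optimal closure has zero loss, and every ensemble has the form $\gamma_t=\mathcal FS_tU$ with $\mathrm{Law}(U)\le C\mu$. In particular, $\bar\gamma=\rho$ almost surely.

(ii) Let $n\ge2$ and $d<n<d+1$. For almost every filter the loss is still zero. However, there is $k_0=k_0(n,d)$ with the following property. For each $k\ge k_0$ and $\varepsilon>0$, a set of filters of positive measure admits a stationary ensemble of periodic curves, together with a Borel set $Y$, such that
$$\rho(Y)\le\varepsilon\qquad\text{and}\qquad\bar\gamma(Y)=1\ \text{ almost surely.}$$

The positive statement also holds for a PDE on whose attractor the vector field is not known to be Lipschitz. Consider the Navier–Stokes equations on $\mathbb T^2$ with any positive viscosity and any smooth, steady, mean-zero force. Let $\mathcal H$ be the space of divergence-free, mean-zero $L^2$ fields, $A$ the Stokes operator, $\Omega$ the global attractor, and $\mu$ any ergodic measure.

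**Theorem 2.2** (Navier–Stokes equations). Let $n>\dim_H\Omega+1$. Let $\mathcal F_0:\mathcal H\to\mathbb R^n$ be any bounded linear filter, such as a Fourier truncation. For $\varepsilon>0$ set
$$\mathcal Fu=\mathcal F_0u+\varepsilon\big(\langle\zeta_1,u\rangle,\dots,\langle\zeta_n,u\rangle\big),$$
where the $\zeta_j$ are independent centered Gaussian fields with covariance $A^{-2}$. Then the conclusion of Theorem 2.1(i) holds almost surely.

By the dimension bound of [11], $O(G^{2/3}(\log G)^{1/3})$ resolved variables suffice at large Grashof number $G$.

Above the threshold, a single-time test of a model controls its behavior over infinite time.

**Corollary 2.3** (A priori accuracy implies a posteriori accuracy). Suppose the conclusion of Theorem 2.1(i) holds for $\mathcal F$. Let $V^j$ be stationary processes with uniformly Lipschitz paths. Assume that $(V^j_0,\dot V^j_0)$ converges in law to $(\mathcal Fu,\dot{\mathcal F}u)$, where $u\sim\mu$. Then $V^j$ converges in law to the process $\mathcal FS_tu$. Moreover, for bounded continuous $\varphi$,
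$$\lim_{j\to\infty}\mathbb E\Big|\lim_{T\to\infty}\frac1T\int_0^T\varphi(V^j_t)\,dt-\int\varphi\,d\rho\Big|=0 .$$
This applies to the smooth closures $b_\sigma(v)=\mathbb E[\dot{\mathcal F}u\mid\mathcal Fu+\sigma Z=v]$ obtained by training with Gaussian input noise, started from $\mathcal Fu+\sigma Z$, as $\sigma\to0$. For the filters of Theorem 2.1(ii), the implication is false.

**Remark 2.4.**

(i) Adjoining the monomials in $u$ to the state turns polynomial filters into linear ones and leaves $d$ unchanged. The threshold therefore cannot be lowered for linear filters either.

(ii) For $n>d$, almost every filter has an almost everywhere defined inverse $R$. The optimal time-$h$ operator is then $\mathcal FS_hR$, and its rollouts are exact from $\rho$-almost every state. Theorem 2.1(ii) thus gives a true separation between operators and closures, of the kind sought in [1]. Part (i) shows that one more resolved variable removes it.

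### 2.3 An Exact Stochastic Closure on Every Grid

Let $a(v)=\mathbb E[\dot{\mathcal F}u\otimes\dot{\mathcal F}u\mid\mathcal Fu=v]$. For $\tau>0$, consider
$$dV=\Big(b+\frac{\tau}{\rho}\nabla\cdot(\rho a)\Big)dt+\sqrt{2\tau a}\;dW.\tag{3}$$
The measure $\rho$ may be singular, so we define (3) through its bilinear form on $C^1$ functions,
$$\mathcal E(g,h)=\tau\int\nabla g\cdot a\nabla h\,d\rho-\int(b\cdot\nabla g)\,h\,d\rho .$$

**Theorem 2.5** (Exact stochastic closure). In either setting above, take any $n\ge1$, any filter and any $\tau>0$. The form $\mathcal E$ is closable and generates a strong Markov process $V$ with continuous paths. From $\rho$-almost every initial state, the long-term statistics of $V$ equal $\rho$ almost surely.

If $V_0\sim\rho$, $\varphi\in L^2(\rho)$ has mean zero, and $\theta=\sqrt{\tau T}$, then
$$\mathbb E\Big|\frac1T\int_0^T\varphi(V_t)\,dt\Big|^2\le11\int\Big|\frac1\theta\int_0^\infty e^{-t/\theta}\varphi(\mathcal FS_tu)\,dt\Big|^2d\mu(u).\tag{4}$$
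If $\rho$ has a density and $\rho a\in W^{1,1}(\mathbb R^n)$, the stationary process is a weak solution of the Itô equation (3).

**Remark 2.6.** By (4), a closure run of length $T$ is as accurate as a fully-resolved average over time $\sqrt{\tau T}$, up to a constant independent of the system and the grid. The impossibility theorem for noise-driven closures in [1] requires a Lipschitz noise that vanishes nowhere in $\mathbb R^n$, so it does not cover (3). See [15] for other recent arguments in favor of stochastic closures.

### 2.4 Data Efficiency of Learning-based Closures

We now turn to grids coarser than the attractor. Fix $s>n\ge2$ and $\Lambda\ge1$. Let $\mathcal C(s,\Lambda)$ be the class of pairs $(\mathcal A,\mu)$ in $\mathbb R^D$ such that $\|u\|,\|\mathcal Au\|\le\Lambda$ on $\Omega$ and
$$\mu\otimes\mu\{\|u-u'\|\le r\}\le\Lambda r^s,\qquad\big|\{t\in[0,1]:\|S_tu-u'\|\le r\}\big|\le\Lambda r\tag{5}$$
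for all $r>0$, the second bound holding for all $u,u'\in\Omega$. For large enough $\Lambda$, the first bound holds whenever $s$ is below the correlation dimension, and the second holds whenever $\Omega$ contains no equilibrium.

The filter is linear and drawn uniformly from the matrices of norm at most one. The data are $N$ filtered runs $v_i(t)=\mathcal FS_tu_i$, $0\le t\le1$, with independent $u_i\sim\mu$. Expectations are over the filter and the data. Put
$$\varepsilon_N=N^{-\frac{s-n}{2(s-1)}}.$$

**Theorem 2.7** (Minimax rate for closures and long-term statistics).

(i) Algorithm 1 returns a smooth stochastic closure with drift $\hat b$. From every initial state, its long-term statistics almost surely equal one measure $\hat\rho$. Uniformly over $\mathcal C(s,\Lambda)$,
$$\mathbb E\|\hat b-b\|_{L^1(\rho)}\le C\varepsilon_N,\qquad\mathbb E\,d_{TV}(\hat\rho,\rho)\le C\varepsilon_N .$$

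(ii) Let $s$ be an integer, $D\ge n+2s$, and $\Lambda$ large enough. For any estimators $\hat b$ and $\hat\rho$, each of these two errors is at least $c\,\varepsilon_N$ for some system in $\mathcal C(s,\Lambda)$. This holds even if the estimators are given $\mathcal F$ and the fully-resolved runs $S_tu_i$. The systems can be taken smooth, with any fixed number of derivatives bounded independently of $N$.

**Remark 2.8.** In this regime the lower bound stated in [1] is of order $N^{-1/(n+2)}$. It concerns the uniform error of one estimator, least squares over a Lipschitz class. The rate $\varepsilon_N$ is faster once $s\ge n+2$, and its exponent tends to $1/2$ as $s\to\infty$. By (ii), neither direct estimation nor operator learning has a better worst-case rate in total variation.

The proof also shows that $\rho$, $\rho b$ and $\rho a$ lie in $H^r$ for all $r<(s-n)/2$ and almost every filter. Thus (3) is an ordinary Itô equation when $s>n+2$.

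## 3 Discussions

The non-uniqueness of the closure target does not by itself decide whether a closure has the right statistics. For $d<n<d+1$ the target is single-valued almost everywhere, and the closure can still fail. On coarser grids the target is multi-valued, and a stochastic closure is nevertheless exact. The averaging over many unresolved states is also what makes the optimal closure learnable.

**Scope and Limitations.** Theorems 2.1, 2.2 and 2.7 concern typical filters, and a particular Fourier truncation could be exceptional. Theorem 2.1(i) concerns solutions started on the filtered attractor and does not assert that this set attracts. Theorem 2.5 preserves the invariant measure but need not preserve time correlations. The constants in Theorem 2.7 depend on $n,s,\Lambda,D$. Its lower bound uses non-hyperbolic systems, so operator learning may do better under hyperbolicity.

**Future Work.** We do not treat the integer cases $n=d$ and $n=d+1$. We do not decide when the deterministic optimal closure is ergodic for $n<d$. It also remains open which ensemble the closures $b_\sigma$ select when $d<n<d+1$.

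## 4 Methods

**Flux through tubes.** Follow a ball of radius $r$ along a filtered orbit. Nearby true states put mass about $r^d$ in it, and distant states put mass about $r^n$ in it. The distant states cross the ball in time $r$, so the relative rate of exchange is $r^{n-d-1}$. This heuristic gives the threshold. To make it rigorous, we work at scales where $\mu$ is doubling, a device from non-doubling harmonic analysis [18]. Below the threshold, we join pieces of true orbits into closed loops, using the second-moment method of random intersection theory [17].

**Compressing the generator.** Equation (3) is the compression of $X+\tau X^2$ to functions of the resolved variables, where $X$ generates the true flow. Similar equations arise as approximations in statistical mechanics [13] and as effective dynamics for diffusions [14]. Here closability and ergodicity are inherited from $X$. The bound (4) uses the resolvent method of Kipnis and Varadhan [20].

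**Smoothing by projection.** Typical projections of a high-dimensional measure have Sobolev densities, by the Fourier argument of Kaufman, Falconer and Peres–Schlag [16]. We apply this argument to the flux $b\rho$ as well. The lower bound follows Assouad's scheme [22]. Building a prescribed stationary law into a Langevin model is a standard idea; see [21] for recent work on statistics-preserving closures.

**Algorithm 1.** Regard $[-2\Lambda,2\Lambda]^n$ as a torus.

1. For frequencies $|\xi|\le N^{1/(s-1)}$, compute $\frac1N\sum_i\int_0^1(1,\dot v_i)\,e^{-i\xi\cdot v_i}dt$. Let $(\tilde\rho,\tilde J)$ be the trigonometric polynomial with these Fourier coefficients.
2. Let $\hat J$ be the orthogonal projection of $\tilde J$ onto divergence-free fields. Let $\check\rho=(\tilde\rho^2+\varepsilon_N^2)^{1/2}$.
3. Choose any $\tau>0$ with $\tau|\nabla\log\check\rho|\le\varepsilon_N$. Return $dV=\hat b\,dt+\sqrt{2\tau}\,dW$, where $\hat b=\hat J/\check\rho+\tau\nabla\log\check\rho$.

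# Supplementary Information

Appendix A contains two lemmas. Appendices B and C prove Theorem 2.1. Appendix D proves Theorem 2.2 and Corollary 2.3. Appendices E and F prove Theorems 2.5 and 2.7.

## A Notations and Auxiliary Results

Balls are open, and $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, the coefficients of $\mathcal F$ are independent standard Gaussians. This law has the same null sets as Lebesgue measure. The components of $\mathcal Fu-\mathcal Fu'$ are then independent, with variance at least $\|u-u'\|^2$, so
$$\mathbb P\big(|\mathcal Fu-\mathcal Fu'|\le r\big)\le C\big(r/\|u-u'\|\big)^n.\tag{6}$$

**Lemma A.1** (Covering at doubling scales). Let $m$ be a finite measure on $\Omega$. Let $K\subset\Omega$ be compact, with $\limsup_{r\to0}r^{-s}m(B(u,r))=\infty$ for every $u\in K$. For $p>s$ and $\delta>0$, there are finitely many $u_i\in K$ and $r_i\le\delta$ such that the balls $B(u_i,3r_i)$ cover $K$ and
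$$\sum_i\int\lambda_i^{-p}\,dm\le C(p,s)\,m(\Omega),\qquad\lambda_i(y):=1+\frac{\|y-u_i\|}{r_i}.$$

*Proof.* Fix $u\in K$ and let $f(r)=r^{-s}m(B(u,r))$. Given $r_0>0$, choose $r\ge r_0$ with $f(r)\ge\frac12\sup_{r'\ge r_0}f(r')$. As $r_0\to0$ we have $f(r)\to\infty$, and hence $r\to0$. So there is $r\le\delta$ with
$$m(B(u,r'))\le2(r'/r)^s\,m(B(u,r))\quad\text{for all }r'\ge r .$$
Finitely many such balls cover $K$. Vitali's lemma selects disjoint ones whose triples cover $K$. For each selected ball,
$$\int\lambda_i^{-p}dm\le\sum_{j\ge0}2^{-jp}\,m(B(u_i,2^{j+1}r_i))\le C\,m(B(u_i,r_i)).$$
Summing over the disjoint balls proves the lemma. ∎

A *test function* is a minimum $g=\min_ig^i$ of finitely many $C^1$ functions on $[0,T]\times\mathbb R^n$. Set $G^i(t,y)=g^i(t,\mathcal FS_ty)$ and $G=\min_iG^i$. Let $H(t,y)$ be the maximum of $|\partial_tG^i(t,y)|$ over the indices attaining the minimum. For a bounded function $\phi$ on $\Omega$, define
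$$\mathrm{err}(g,\phi)=\|G(0,\cdot)-\phi\|_{L^1(\mu)}+\int_0^T\|H(t,\cdot)\|_{L^1(\mu)}\,dt .$$

**Lemma A.2** (Uniqueness criterion). Fix $\mathcal F$ and $T>0$. Suppose $\inf_g\mathrm{err}(g,\phi)=0$ for each $\phi$ in a countable family of bounded Borel functions that separates the points of a set of full measure. Then the conclusion of Theorem 2.1(i) holds.

*Proof.* Each $\phi$ is an $L^1$ limit of functions of $\mathcal Fu$. So $\mathcal F$ is injective on a Borel set of full measure, and there is a Borel map $R:\mathbb R^n\to\Omega$ with $R\mathcal Fu=u$ almost everywhere. Consequently $R_\#\rho=\mu$, and $\mathcal FRv=v$ and $b(v)=\dot{\mathcal F}Rv$ for $\rho$-almost every $v$. In particular, the loss is zero.

Let $\gamma$ be an ensemble and put $U_t=S_{-t}R\gamma_t$. Then $\mathrm{Law}(U_t)\le C\mu$, and $\gamma_t=\mathcal FS_tU_t$ almost surely for each $t$. Almost surely, $\dot\gamma_t=\dot{\mathcal F}S_tU_t$ for almost every $t$. The chain rule gives
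$$\frac d{dt}g^i(t,\gamma_t)=(\partial_tG^i)(t,U_t),\qquad\text{so}\qquad\Big|\frac d{dt}g(t,\gamma_t)\Big|\le H(t,U_t).$$
Thus $\mathbb E|G(t,U_t)-G(0,U_0)|\le C\,\mathrm{err}(g,\phi)$ for $t\le T$.

Also $|\partial_tG|\le H$, which gives $\|G(t,\cdot)-\phi\|_{L^1(\mu)}\le\mathrm{err}(g,\phi)$. Taking the infimum over $g$ yields $\phi(U_t)=\phi(U_0)$ almost surely, and hence $U_t=U_0$.

A time shift of an ensemble is an ensemble, so this extends to all $t$. By continuity, $\gamma_t=\mathcal FS_tU_0$ for all $t$ simultaneously. Birkhoff's theorem gives $\bar\gamma=\rho$. ∎

## B Proof of the first claim of Theorem 2.1

Fix $d<s<n-1$ and $1<q<n-s$. The set $E$ where $\limsup_{r\to0}r^{-s}\mu(B(u,r))=\infty$ has full measure. The indicators of countably many compact sets $K\subset E$ separate the points of a set of full measure. We verify Lemma A.2 for $\phi=1_K$ and $T=1$.

Restrict all expectations to the event that the coefficients of $\mathcal F$ are bounded by a fixed number. Countably many such events cover all filters. Choose $L$ so that, on $\Omega$, the maps $\mathcal F$, $\dot{\mathcal F}$ and $S_t$ for $|t|\le1$ are $L$-Lipschitz.

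*Step 1: The test function.* Apply Lemma A.1 with $m=\mu$ and $p=n-q$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on the closed unit ball and to $0$ outside $B(0,2)$. Let $\Theta:[0,\infty)\to[0,1]$ be smooth, with $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty)$. Set
$$\chi_i(t,v)=\chi\Big(\frac{v-\mathcal FS_tu_i}{3L^2r_i}\Big),\qquad g=\Theta\Big(\sum_i\chi_i^q\Big).$$
This is a single $C^1$ function, so $H=|\partial_tG|$. Every $y\in K$ lies in some $B(u_i,3r_i)$. Therefore $G(t,y)=1$ and $H(t,y)=0$ for $y\in K$ and all $t$.

*Step 2: An $L^q$ bound.* Let $A_i(t,y)$ be the event $|\mathcal FS_ty-\mathcal FS_tu_i|\le6L^2r_i$. By (6), $\mathbb P(A_i)\le C\lambda_i(y)^{-n}$. Since $\dot{\mathcal F}$ is Lipschitz,
$$\big|\partial_t[\chi_i(t,\mathcal FS_ty)]\big|\le C\lambda_i(y)\,1_{A_i}.$$
Wherever $\Theta'\ne0$ we have $\sum_i\chi_i^q\le1$. Hölder's inequality then gives $H^q\le C\sum_i\lambda_i^q1_{A_i}$. Hence
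$$\mathbb E\int H^q\,d\mu\le C\sum_i\int\lambda_i^{q-n}d\mu\le C,$$
uniformly in $t$ and $\delta$.

*Step 3: The support is small.* Both $H$ and $G-1_K$ vanish outside
$$Z_t=\{y\notin K:\ A_i(t,y)\text{ occurs for some }i\}.$$
If $\mathrm{dist}(y,K)\ge\sqrt\delta$, then $\lambda_i(y)\ge\delta^{-1/2}$ for every $i$. Therefore
$$\mathbb E\,\mu(Z_t)\le\mu\big\{0<\mathrm{dist}(\cdot,K)<\sqrt\delta\big\}+C\delta^{q/2}\sum_i\int\lambda_i^{q-n}d\mu .$$
The right side tends to $0$ with $\delta$, uniformly in $t$. By Step 2 and Hölder's inequality, $\mathbb E\,\mathrm{err}(g,1_K)\to0$. Fatou's lemma gives $\inf_g\mathrm{err}(g,1_K)=0$ for almost every filter. ∎

## C Proof of the second claim of Theorem 2.1

Step 3 of Appendix B, at $t=0$, needs only $d<s<n$ and $0<q<n-s$. So whenever $n>d$, almost every filter has an almost everywhere defined inverse $R$, and the loss is zero. This part is known from [8].

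**Intuition of the Proof.** A filtered orbit can cross a family of other orbits of dimension $d+1-n>0$. After enough turns, the reachable orbits have positive measure, so a path can return to the orbit on which it started. We must show that these loops are spread out enough to have bounded density.

**Formal Proof.** Choose $n-1<s<d$, then $n-2<\beta<s-1$, and then an integer $m\ge2$ with
$$\frac{\beta m}{m-1}<s-1 .$$
Let $k\ge k_0:=8m$.

*Step 1: A flow box.* Since $d>1$, the measure $\mu$ has no atoms, and $\Omega$ contains a point that is not an equilibrium. Around this point choose a flow box
$$\mathcal B=\{S_ta:a\in\Sigma,\ |t|<t_0\},\qquad\mu(\mathcal B)\le\varepsilon,$$
on which the coordinates $(a,t)$ are bi-Lipschitz. Invariance gives $\mu|_{\mathcal B}=\nu_0\otimes dt$ with $\nu_0\ne0$.

For $\nu_0$-almost every $a$ and all small $r$, we have $r\,\nu_0(B(a,r))\le\mu(B(a,Cr))\le Cr^s$. So the restriction $\nu$ of $\nu_0$ to a suitable compact set $\Sigma_0$ is nonzero and satisfies
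$$\nu(B(a,r))\le Cr^{s-1}\qquad(a\in\Sigma_0,\ r>0).\tag{7}$$

Choose disjoint closed intervals $J_1,\dots,J_m\subset(-t_0,0)$ and $I_1,\dots,I_m\subset(0,t_0)$. A *polygon* is a point
$$z=(a_i,\sigma_i,t_i)_{i\le m}\in\prod_i(\Sigma_0\times J_i\times I_i).$$
Its $i$-th side is the orbit segment from $y_i=S_{\sigma_i}a_i$ to $x_i=S_{t_i}a_i$. With indices modulo $m$, put
$$F_i(z)=\mathcal Fx_i-\mathcal Fy_{i+1},\qquad F=(F_1,\dots,F_m).$$
The polygon is *closed* if $F(z)=0$. Let $\Pi=\bigotimes_i(\nu\otimes d\sigma_i\otimes dt_i)$.

*Step 2: Gaussian estimates.* The $2m$ endpoints of a polygon range over $2m$ disjoint compact sets. Two polygons $z,z'$ give a pair of points $x,x'$ in each of these sets. We may assume $x\ne x'$, which fails only on a null set of times.

Fix one pair, and let $\omega(u)$ be the product of $\|u-p\|^2$ over the other $4m-2$ points $p$. Then $\omega(x),\omega(x')\ge c$ and $|\omega(x)-\omega(x')|\le C\|x-x'\|$. Multiplying $\omega$ by suitable affine functions gives two polynomials of degree at most $k_0$ with uniformly bounded coefficients. Both vanish at the other points, and their values at $(x,x')$ are $(1,1)$ and $(0,\|x-x'\|)$.

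Hence the linear map sending a polynomial $f$ to the $4m$ numbers
$$f(x),\qquad\frac{f(x')-f(x)}{\|x'-x\|}$$
has a uniformly bounded right inverse. For each component of $\mathcal F$, these numbers therefore form a Gaussian vector with covariance at least $cI$.

Let $\Delta_i=(\|x_i-x_i'\|^2+\|y_{i+1}-y'_{i+1}\|^2)^{1/2}$. The variables $F_i(z)$ and $(F_i(z')-F_i(z))/\Delta_i$ are obtained from this vector by a matrix whose rows are orthogonal and have length at least one. It follows that:

- the density of $F(z)$ is at least $c$ on the unit ball;
- the joint density of $(F(z),F(z'))$ is at most $C\prod_i\Delta_i^{-n}$.

*Step 3: Two moments.* For $0<\eta<1$, define the random measure
$$M_\eta=\eta^{-mn}1_{\{|F|\le\eta\}}\,\Pi .$$
Its total mass satisfies $\mathbb E|M_\eta|\ge c$. Let $f_{\eta,i}$ be the density of its $a_i$-marginal with respect to $\nu$. By Step 2,
$$\mathbb E\|f_{\eta,1}\|^2_{L^2(\nu)}\le C\int\prod_i\Delta_i^{-n},$$
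where the integral is over pairs $z,z'$ that share $a_1=a_1'$ and are otherwise independent.

Write $\delta_i=\|a_i-a_i'\|$. Then
$$\Delta_i\ge c\big(\delta_i+\delta_{i+1}+|t_i-t_i'|+|\sigma_{i+1}-\sigma'_{i+1}|\big).$$
Since $0<n-\beta<2$, integrating $\Delta_i^{-n}$ over $(t_i',\sigma'_{i+1})$ gives at most $C(\delta_i+\delta_{i+1})^{-\beta}$.

Now use $\delta_i+\delta_{i+1}\ge\delta_i^{\alpha_i}\delta_{i+1}^{1-\alpha_i}$ with $\alpha_i=\frac{i-1}{m-1}$. The vanishing distance $\delta_1=\delta_{m+1}$ receives exponent zero, and
$$\prod_{i=1}^m(\delta_i+\delta_{i+1})^{-\beta}\le\prod_{i=2}^m\delta_i^{-\beta m/(m-1)}.$$
This is integrable by (7) and the choice of $m$. The same argument applies to every index, so $\mathbb E\|f_{\eta,i}\|^2_{L^2(\nu)}\le C$. In particular, $\mathbb E|M_\eta|^2\le C$.

*Step 4: Closed polygons.* By the Paley–Zygmund and Markov inequalities, the event
$$|M_\eta|\ge c,\qquad\max_i\|f_{\eta,i}\|_{L^2(\nu)}\le C$$
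has probability bounded below, uniformly in $\eta$. With positive probability it therefore occurs along a sequence $\eta\to0$.

Fix such a filter for which $R$ exists, and take a weak limit $M$. It is nonzero and carried by closed polygons. Its $a_i$-marginals are $f_i\nu$ with $f_i\in L^2(\nu)$. Restrict $M$ to the set $\{\max_if_i(a_i)\le C'\}$, with $C'$ so large that the restriction is nonzero. All the marginals are now at most $C'\nu$.

*Step 5: The ensemble.* The filtered sides of a closed polygon join into a periodic Lipschitz curve of period $\ell(z)=\sum_i(t_i-\sigma_i)$. Draw $z$ with probability proportional to $\ell(z)M(dz)$, and draw a uniform phase. This gives a stationary random curve $\gamma_t=\mathcal FU_t$, where $U_t$ is the current point on the current side.

In flow-box coordinates, the law of $U_t$ is a constant multiple of
$$\int\sum_i\delta_{a_i}\otimes1_{[\sigma_i,t_i]}dt\;M(dz)\le mC'\,\nu\otimes dt\le C\mu|_{\mathcal B}.$$
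So $\mathrm{Law}(\gamma_t)\le C\rho$. Since $b(\mathcal Fu)=\dot{\mathcal F}u$ for $\mu$-almost every $u$, Fubini's theorem gives $\dot\gamma_t=b(\gamma_t)$ for almost every $t$. Thus $\gamma$ is an ensemble.

Finally, $Y=R^{-1}(\mathcal B)$ has $\rho(Y)=\mu(\mathcal B)\le\varepsilon$, and almost surely $\gamma_t\in Y$ for almost every $t$. As $\gamma$ is periodic, $\bar\gamma(Y)=1$. ∎

## D Proofs of Theorem 2.2 and Corollary 2.3

### D.1 Proof of Theorem 2.2

We use the following classical facts [12]. The attractor $\Omega$ is compact and bounded in every Sobolev space. The maps $S_t$ form a flow on $\Omega$, and are uniformly Lipschitz there in $\mathcal H$ for $0\le t\le1$. Solutions on $\Omega$ extend holomorphically, with a common bound in $\mathcal H$, to a common strip around the real time axis.

*Step 1: Hölder estimates.* Let $w(t)=S_tu-S_tu'$ with $u,u'\in\Omega$. We claim that for some $T\in(0,1]$ and all $0\le t\le T$,
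$$\|\dot w(t)\|\le C\|w(0)\|^{1/2},\qquad\|A^{-1}w(t)\|\ge c\|w(0)\|^{1+1/(4n)}.\tag{8}$$

Choose $\kappa>0$ with $(1-\kappa)^{-2}\le1+1/(4n)$. The function $\log\|w(z)\|$ is subharmonic and bounded above in the strip, and $\|w\|\le C\|w(0)\|$ on the slit $[0,1]$. The harmonic measure of the slit tends to $1$ as $z\to0$. For small $T$, the two-constants theorem therefore gives
$$\|w(z)\|\le C\|w(0)\|^{1-\kappa}\qquad(|z|\le2T).$$
Cauchy's estimate yields the first bound in (8). Moving the time origin to $t$ gives $\|w(0)\|\le C\|w(t)\|^{1-\kappa}$. Interpolation with a high Sobolev norm gives $\|w(t)\|\le C\|A^{-1}w(t)\|^{1-\kappa}$. Together these give the second bound.

*Step 2: A cover of the whole attractor.* Fix $\dim_H\Omega<s'<s<n-1$. For each $j$, cover $\Omega$ by finitely many balls $B(x,r_x)$ centered in $\Omega$, with $\sum_xr_x^{s'}\le2^{-j}$. The finite measure
$$m=\mu+\sum_j\sum_xr_x^{s'}\delta_x$$
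satisfies the hypothesis of Lemma A.1 at every point of $\Omega$. Choose an even integer $M\ge4$ with $p:=n-1-(n+1)/M>s$. Apply the lemma with $K=\Omega$ and $\delta\le1$.

*Step 3: The test function.* Restrict expectations to the event $\|\mathcal F\|\le L$, where $L$ is any number exceeding the Lipschitz constants of $S_t$ for $0\le t\le T$. Let $\phi$ be a coordinate in an orthonormal basis of $\mathcal H$. Set
$$g^i(t,v)=\phi(u_i)-4r_i+r_i\tau_i^M,\qquad\tau_i=\frac{|v-\mathcal FS_tu_i|}{3L^2r_i},\qquad g=\min_ig^i .$$
Evaluate these at $v=\mathcal FS_ty$. If $y\in B(u_i,3r_i)$, then $\tau_i\le1$, and so $G^i\le\phi(y)$. Hence $G\le\phi$ everywhere.

Any index $i$ attaining the minimum therefore satisfies $\tau_i^M\le4\lambda_i$ and $\phi-G\le4\lambda_ir_i$. By (8) it also satisfies $|\partial_tG^i|\le C\lambda_i(\lambda_ir_i)^{1/2}$. Since $\lambda_ir_i$ is bounded,
$$|G-\phi|+H\le C\sum_i\lambda_i(\lambda_ir_i)^{1/2}\,1_{\{\tau_i^M\le4\lambda_i\}}.$$

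The components of $\mathcal Fw$ are independent Gaussians of variance $\varepsilon^2\|A^{-1}w\|^2$. By (8),
$$\mathbb P(\tau_i^M\le4\lambda_i)\le C\lambda_i^{-n+n/M}(\lambda_ir_i)^{-1/4}.$$
For $\lambda_i\ge2$ this uses $\|y-u_i\|\ge\lambda_ir_i/2$, and for $\lambda_i<2$ it is trivial.

Finally, $(\lambda_ir_i)^{1/4}\le C(\lambda_i\delta)^{1/M}$. Hence
$$\mathbb E\,\mathrm{err}(g,\phi)\le C\delta^{1/M}\sum_i\int\lambda_i^{-p}d\mu\le C\delta^{1/M}.$$
Let $\delta\to0$ and apply Lemma A.2. ∎

### D.2 Proof of Corollary 2.3

The laws of $V^j$ are tight. Any limit $\gamma$ is stationary, with one-time law $\rho$. For a bounded continuous vector field $c$,
$$\mathbb E\Big|V^j_t-V^j_0-\int_0^tc(V^j_r)\,dr\Big|\le t\,\mathbb E|\dot V_0^j-c(V_0^j)|\longrightarrow t\,\|b-c\|_{L^1(\rho)},$$
because the loss is zero. Hence
$$\mathbb E\Big|\gamma_t-\gamma_0-\int_0^tb(\gamma_r)\,dr\Big|\le2t\,\|b-c\|_{L^1(\rho)}.$$
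The right side can be made arbitrarily small, so $\gamma$ is an ensemble. Therefore $\gamma_t=\mathcal FS_tU$. The law of $U$ is $\mu$: the zero-loss identity and stationarity alone would not give this, but it follows from $U=R\gamma_0$ as in Lemma A.2.

The infinite-time average of $\varphi(V^j)$ is a conditional expectation of its average over $[0,T]$. Its $L^1$ distance from $\int\varphi\,d\rho$ is thus at most that of the finite average. Let $j\to\infty$, and then $T\to\infty$ using the ergodicity of $\mu$.

Each $b_\sigma$ is smooth and bounded by $\max_\Omega|\dot{\mathcal F}|$. Convolving (2) with a Gaussian shows that its flow preserves the law of $\mathcal Fu+\sigma Z$. For any bounded continuous $c$, the optimality of conditional expectation gives
$$\limsup_{\sigma\to0}\|b_\sigma(\mathcal Fu+\sigma Z)-\dot{\mathcal F}u\|_{L^2}\le\|c-b\|_{L^2(\rho)}.$$
So these closures satisfy the hypothesis.

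For a filter from Theorem 2.1(ii), let $\rho'\le C\rho$ be the one-time law of the periodic ensemble. The measure $\rho-\rho'/(2C)$ is nonnegative and solves (2). After normalization, the superposition principle gives an ensemble with this law at all times. Averaging over time shifts and passing to the limit as above makes that ensemble stationary.

Mix it with the periodic ensemble, giving the latter weight $1/(2C)$. The resulting stationary process has exactly the true joint law of state and tendency. With probability at least $1/(2C)$, its long-term statistics differ from $\rho$. ∎

## E Proof of Theorem 2.5

*Step 1: The form.* Let $X$ be the skew-adjoint generator of the group $f\mapsto f\circ S_t$ on $L^2(\mu)$. Identify $g\in L^2(\rho)$ with $g\circ\mathcal F\in L^2(\mu)$. For $g,h\in C^1$ we have $Xg=\dot{\mathcal F}u\cdot\nabla g(\mathcal Fu)$, so
$$\mathcal E(g,h)=\tau\langle Xg,Xh\rangle-\langle Xg,h\rangle,\qquad\mathcal E(g,g)=\tau\|Xg\|^2 .$$
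Since $X$ is closed, $\mathcal E$ is closable. Its domain $\mathcal D$ is the closure of $C^1$ in the graph norm of $X$. The sector condition follows from Cauchy–Schwarz.

Functions in the domain of $X$ are absolutely continuous along almost every orbit. They obey the chain rule, and $Xg=0$ almost everywhere on $\{g=0\}$. So $\mathcal E$ is local.

For $g\in\mathcal D$, smooth approximation of the truncation shows that $g^\sharp=0\vee g\wedge1$ belongs to $\mathcal D$. Moreover,
$$\mathcal E(g\pm g^\sharp,\,g\mp g^\sharp)=\tau\big(\|Xg\|^2-\|Xg^\sharp\|^2\big)\ge0 .$$
The drift term vanishes here because it is the integral of the derivative along orbits of a function of $g$. Thus $\mathcal E$ is a regular, local Dirichlet form on the compact set $\mathrm{supp}\,\rho$.

Every such form, symmetric or not, is associated with a strong Markov process that is continuous up to its lifetime [19, Chapters IV and V]. Let $T_t$ be its semigroup and $\mathcal L$ its generator. Since $\mathcal E(1,\cdot)=\mathcal E(\cdot,1)=0$, the stationary process has infinite lifetime and preserves $\rho$.

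*Step 2: Ergodicity.* If $T_tg=g$ for all $t$, then $g\in\mathcal D$ and $\tau\|Xg\|^2=\mathcal E(g,g)=0$. Ergodicity of $\mu$ makes $g$ constant. So the stationary process is ergodic, and Birkhoff's theorem gives the claim about long-term statistics.

*Step 3: The rate.* Solve $h/T-\mathcal Lh=\varphi$. The process $M_t=h(V_t)-h(V_0)-\int_0^t\mathcal Lh(V_r)\,dr$ is a martingale with
$$\mathbb EM_T^2=2T\,\mathcal E(h,h)=2\theta^2\|Xh\|^2 .$$
We have
$$\int_0^T\varphi(V_t)\,dt=\frac1T\int_0^Th(V_t)\,dt+h(V_0)-h(V_T)+M_T .$$
The $L^2$ norm of the right side is at most $3\|h\|+\sqrt2\,\theta\|Xh\|\le\sqrt{11Q}$, where
$$Q=\|h\|^2+\theta^2\|Xh\|^2=\|(1+\theta X)h\|^2 .$$
Pairing the equation for $h$ with $h$ gives
$$Q=T\langle\varphi,h\rangle=T\big\langle(1-\theta X)^{-1}\varphi,\,(1+\theta X)h\big\rangle .$$
Hence $\sqrt Q\le T\|(1-\theta X)^{-1}\varphi\|$. This is (4), because $(1-\theta X)^{-1}\varphi=\theta^{-1}\int_0^\infty e^{-t/\theta}\varphi\circ\mathcal FS_t\,dt$.

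*Step 4: The Itô equation.* Suppose $\rho$ has a density and $\rho a\in W^{1,1}$. The gradient of $\rho a$ vanishes almost everywhere on $\{\rho=0\}$, so the drift in (3) is well defined in $L^1(\rho)$. Let $\mathcal L_0$ be the differential operator associated with (3).

Integration by parts gives $\mathcal E(g,h)=-\int h\,\mathcal L_0g\,d\rho$ for $g\in C^2$ and $h\in C^1$. Uniformly bounded approximation extends this to bounded $h\in\mathcal D$. Taking $h=T_t^*f$ with $f$ bounded yields $T_tg-g=\int_0^tT_r\mathcal L_0g\,dr$ in $L^1(\rho)$. By the Markov property, the stationary process solves the martingale problem for $\mathcal L_0$. It is therefore a weak solution of (3). ∎

## F Proof of Theorem 2.7

### F.1 The upper bound

*Step 1: A Fourier estimate.* Let $m$ be a probability measure with $m\otimes m\{\|u-u'\|\le r\}\le\Lambda r^\alpha$. Let $\psi$ be a bounded vector-valued function that does not depend on the filter. For a Gaussian linear filter,
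$$\mathbb E\Big|\int\psi(u)\,e^{-i\xi\cdot\mathcal Fu}dm\Big|^2=\iint\psi(u)\cdot\psi(u')\,e^{-|\xi|^2\|u-u'\|^2/2}\,dm\,dm\le C(1+|\xi|)^{-\alpha}.\tag{9}$$
The uniform law on the unit ball has bounded density with respect to the Gaussian law, so the inequality holds for it too.

Take $m=\mu$ and $\psi=1,\ \mathcal Au,\ \mathcal Au\otimes\mathcal Au$. Applying $\mathcal F$ to the values of $\psi$ gives the Sobolev regularity stated in Remark 2.8. In particular, $\rho$ and $J=b\rho$ have $L^2$ densities for almost every filter.

*Step 2: Bias and variance.* The coefficients in Algorithm 1 are unbiased for those of $(\rho,J)$. By (5), the occupation measure of one unfiltered run satisfies (9) with $\alpha=1$. So each coefficient has mean variance at most $CN^{-1}(1+|\xi|)^{-1}$.

With $K=N^{1/(s-1)}$, Parseval's identity gives
$$\mathbb E\|(\tilde\rho,\tilde J)-(\rho,J)\|_{L^2}^2\le C\big(K^{n-1}/N+K^{n-s}\big)\le C\varepsilon_N^2 .$$
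By (2), $J$ is divergence-free, so the projection does not increase the error. Also $|\check\rho-\rho|\le|\tilde\rho-\rho|+\varepsilon_N$. Hence the same bound holds for $(\check\rho,\hat J)$.

*Step 3: The closure.* We have $\tau\Delta\check\rho-\nabla\cdot(\hat b\check\rho)=-\nabla\cdot\hat J=0$. The learned diffusion is smooth and elliptic on a torus. Its time averages therefore converge, from every initial state, to $\hat\rho=\check\rho/\int\check\rho$. The bound $\|\hat\rho-\rho\|_{L^1}\le2\|\check\rho-\rho\|_{L^1}$ gives the statistical estimate.

Take a version of $b$ with $|b|\le\Lambda$, and put $e=|\hat J-b\check\rho|\le|\hat J-J|+\Lambda|\check\rho-\rho|$. Since $\check\rho\ge\varepsilon_N$,
$$\rho\,\big|\hat J/\check\rho-b\big|=e\,\rho/\check\rho\le e+e\,|\rho-\check\rho|/\varepsilon_N .$$
By Cauchy–Schwarz, the expected integral of the right side is at most $C\varepsilon_N$. The remaining term in $\hat b$ is at most $\varepsilon_N$. ∎

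### F.2 The lower bound

**Intuition of the Proof.** We split the attractor into about $N$ thin tubes that exchange mass very slowly, and give the tubes random weights. Most tubes contain no training run, so their weights cannot be learned at any resolution.

**Formal Proof.**

*Step 1: Geometry.* Use coordinates $\theta\in\mathbb R/2\pi\mathbb Z$ and $z\in(\mathbb R/8\mathbb Z)^{s-1}$ on an $s$-torus, with normalized volume $\mathrm{vol}$. Choose four disjoint closed unit cubes $Q_\pm,Q'_\pm$ in the $z$ variables. Let $\Phi$ be a smooth map to $\mathbb R^n$ that vanishes over $Q'_\pm$. Over $Q_\pm\cong[0,1]^{s-1}$, let it be
$$\Phi=\big((2+z_1)\cos\theta,\ \pm(2+z_1)\sin\theta,\ z_2,\dots,z_{n-1}\big).$$
Embed the torus in $\mathbb R^n\times\mathbb R^{2s}\subset\mathbb R^D$ by $\iota=(\Phi,\iota_0)$, where $\iota_0$ is the standard embedding. Let $\mathcal F_0$ be half the projection onto $\mathbb R^n$, and let $W=\{v:v_1^2+v_2^2>1/4\}$.

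The following hold for all $\mathcal F$ in a fixed neighborhood of $\mathcal F_0$.

(a) The map $\mathcal F\iota$ sends the regions over $Q_\pm$ into $W$ and those over $Q'_\pm$ outside $W$.

(b) The angular component of $\mathcal F\partial_\theta\iota$ is at least $1/2$ over $Q_+$ and at most $-1/2$ over $Q_-$.

(c) Over $Q_\pm$, each fiber of $\mathcal F\iota$ lies in a uniformly Lipschitz graph over $(z_n,\dots,z_{s-1})$.

(d) The images of $\mathrm{vol}$ over $Q_+$ and over $Q_-$ have at least half their mass in common.

For (c) and (d), fix $(z_n,\dots,z_{s-1})$. Then $\mathcal F_0\iota$ is an embedding in the other $n$ variables, and the two image measures coincide at $\mathcal F=\mathcal F_0$. Small $C^1$ perturbations remain embeddings and change the image densities little in $L^1$.

*Step 2: The systems.* Divide $Q_\pm$ into cubes $c$ of side $\ell$, where $1/\ell$ is the least integer with $\ell^{s-1}\le1/(16N)$. Let $c'$ be the corresponding cube in $Q'_\pm$. Let $0\le\varphi_c\le1$ be translates of one smooth bump, supported in the interior of $c$ and equal to $1$ on $99\%$ of it.

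For signs $\omega=(\omega_c)$, define
$$p_\omega=1+\tfrac12\sum_c\omega_c(\varphi_c-\varphi_{c'}),\qquad\dot\theta=1,\qquad\dot z=\eta\,\alpha/p_\omega(z),$$
where $\alpha$ has rationally independent entries. This flow preserves $\mu_\omega=p_\omega\mathrm{vol}$.

The $z$-flow is a time change of an ergodic linear flow, so it is ergodic. It has countably many eigenvalues, all proportional to $\eta$. Its product with the rotation is therefore ergodic for all but countably many $\eta$.

Choose such an $\eta$ for all $\omega$ at once. Take it so small that a run of unit length started outside a cube cannot reach that cube's bump, and that the required derivatives of $\eta\alpha/p_\omega$ are at most one. Extend the fields to $\mathbb R^D$ through a tubular neighborhood. All these systems lie in $\mathcal C(s,\Lambda)$ with $\Lambda$ independent of $N$.

*Step 3: Unseen signs.* Draw the signs independently and uniformly. Call $c$ *seen* if some initial state $u_i$ lies over $c\cup c'$. This has probability at most $2N\ell^{s-1}\le1/8$.

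The likelihood of the initial states and the runs themselves depend only on the seen signs. Condition on the filter, the initial states, the seen signs and any internal randomness of the estimator. The estimator is then fixed, while the unseen signs remain independent and uniform.

Let $\rho_c$ and $J_c$ be the densities of the images of $\varphi_c\mathrm{vol}$ and $\varphi_c(\mathcal F\partial_\theta\iota)\mathrm{vol}$ under $\mathcal F\iota$. The flux $p_\omega\dot z$ does not depend on $\omega$. By (a), for almost every filter in our neighborhood, on $W$ we have
$$\rho_\omega=\rho^0+\tfrac12\sum_c\omega_c\rho_c,\qquad b_\omega\rho_\omega=J^0+\tfrac12\sum_c\omega_cJ_c,$$
where $\rho^0$ and $J^0$ do not depend on $\omega$.

Replace $\hat\rho$ by its absolutely continuous part, which can only reduce its $L^1$ error. The pointwise errors $\hat\rho-\rho_\omega$ and $(\hat b-b_\omega)\rho_\omega$ are affine in the signs.

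Fix $v\in W$. By (b), whatever the value of $\hat b(v)$, the angular component of $\hat b\rho_c-J_c$ has modulus at least $\rho_c/2$, either for all $c\subset Q_+$ or for all $c\subset Q_-$. By symmetry and Khintchine's inequality, the conditional mean modulus of each error at $v$ is at least a constant times
$$\min_\pm\Big(\sum_{c\subset Q_\pm\text{ unseen}}\rho_c(v)^2\Big)^{1/2}.$$

*Step 4: Counting.* By (c), at most $C\ell^{n-s}$ of the $\rho_c(v)$ are nonzero. By Cauchy–Schwarz, the last display is at least a constant times
$$\ell^{(s-n)/2}\min_\pm\sum_{c\subset Q_\pm\text{ unseen}}\rho_c(v).$$
Put $\rho_\pm=\sum_{c\subset Q_\pm}\rho_c$. By Markov's inequality, with probability at least $1/2$ the unseen cubes carry at least half of both $\rho_+(v)$ and $\rho_-(v)$. By (d) and the choice of bumps, $\int_W\min(\rho_+,\rho_-)\,dv$ is bounded below independently of $N$.

Integrate over $v$ and over the neighborhood of $\mathcal F_0$. Each error, averaged over $\omega$, is at least a constant times $\ell^{(s-n)/2}$, which is comparable to $\varepsilon_N$. For each error, some $\omega$ therefore attains this bound. ∎
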